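\documentclass[a4paper]{elsarticle}

\usepackage{amsfonts,amsmath,amsthm,amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\sC}{\mathcal C}
\newcommand{\asC}{\overline{\mathcal C}}
\newcommand{\sT}{\mathcal T}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short consistency proof for least squares estimators of fractal dimension and fractal curvatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Spodarev, Straka and Winter estimate the dimension and the (average) fractal curvatures of a set by two least squares methods, and give a consistency theorem for each. We derive both theorems from one compactness argument, in which no entry or eigenvalue of the Gram matrix is computed. As in their work, the regression model is taken to be exact, its period and number of harmonics are known, and the error covariance matrices have uniformly bounded eigenvalues. The argument also shows that the first method is consistent for all radii tending to zero, and that their theorem on the second method extends to simultaneous regression, as they conjectured. Certain radii converging to $1$ have to be excluded from their theorem on the first method; we show that it is false for these.
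\end{abstract}

\maketitle

\section{Introduction}

The dimension of a compact fractal set $F\subset\R^d$ is often read off from the volume of its parallel sets
\[
F_\eps:=\{x\in\R^d:\operatorname{dist}(x,F)\le\eps\}
\]
for small radii $\eps>0$. More information is contained in the full list of total curvatures $C_0(F_\eps),\ldots,C_d(F_\eps)$, which runs from the Euler characteristic to the volume. If $F$ has dimension $s$, then $C_k(F_\eps)$ is typically of order $\eps^{k-s}$. The prefactors, averaged if they oscillate, are the \emph{fractal curvatures} of Winter \cite{Winter}.

Spodarev, Straka and Winter \cite{SSW} (see also \cite{Straka}) estimate these quantities from digital images by regressing $\log(\eps^{-k}|C_k(F_\eps)|)$ on $-\log\eps$. Their first method fits parallel lines. Their second method adds a trigonometric polynomial to each line to capture the oscillations. The main theoretical result of \cite{SSW} is that, within the regression model and for suitable radii, both methods are weakly consistent if the covariance matrices of the errors have uniformly bounded eigenvalues. This is Theorem~3.8 there for the first method, and Lemma~3.16 with Theorem~3.17 for the second, where the period and the degree are known and each index $k$ is treated separately.

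The proofs in \cite{SSW} use a theorem of Drygas \cite{Drygas} (see also Eicker \cite{Eicker}), which reduces consistency to the divergence of the smallest eigenvalue of the Gram matrix $X_n^\top X_n$ of the regressors. For the first method, the characteristic polynomial of this matrix is factorized. For the second, its entries are estimated by trigonometric identities and summation by parts, after which its determinant is compared with its principal minors. The standard treatment of such trends in time series analysis \cite{Anderson,GR} finds the limit of the normalized Gram matrix, and needs the same trigonometric sums.

We give a proof that needs none of these calculations. By compactness, least squares is consistent as soon as no nonzero regression function is square summable along the sample points. Now if the sum of a linear function and a trigonometric polynomial tends to zero along points $x_i\to\infty$, then its slope is zero, and what remains vanishes at every accumulation point of $(x_i)$ modulo the period. Consistency thus comes down to counting the zeros of a polynomial.

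The square summability criterion is not new. For uncorrelated errors it is contained in Wu's description of the consistent directions of least squares estimators \cite{Wu}. That paper, which also treats polynomial regression, is the closest to ours in method. We prove the case we need in a few lines, from the compactness argument of Dini's theorem and the usual description of least squares as a projection, so that no result of regression theory is quoted. Our contribution is to show that this criterion replaces the whole matrix analysis behind the two consistency theorems.

The shorter proof also gives more. For radii tending to zero, the growth condition of \cite[Theorem~3.8]{SSW} is superfluous. The second method remains consistent when all curvatures are fitted simultaneously, which was conjectured in \cite[Remark~3.18]{SSW}. One correction is needed. As printed, \cite[Theorem~3.8]{SSW} admits some radii with $\sum_i(\log\eps_i)^2<\infty$. These converge to $1$ and were surely not intended. The theorem is false for them, and we prove it for all the other radii it admits.

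Section~\ref{sec:fractal} fixes the geometric setting. In Section~\ref{sec:estimator} we describe the estimators and prove their consistency. The whole proof consists of Lemma~\ref{lem:main} and Theorems~\ref{thm:first} and~\ref{thm:second}. For completeness, Proposition~\ref{prop:rate} recovers the rates of convergence that \cite{SSW} gives for the first method.

\section{Fractal curvatures and their averages}
\label{sec:fractal}

Let $F\subset\R^d$ be compact with Minkowski dimension $s$. Its $k$-th \emph{fractal curvature} and $k$-th \emph{average fractal curvature} are
\[
\sC_k(F):=\operatorname*{ess\,lim}_{\eps\searrow0}\eps^{s-k}C_k(F_\eps),
\qquad
\asC_k(F):=\lim_{r\searrow0}\frac1{|\log r|}\int_r^1\eps^{s-k}C_k(F_\eps)\,\frac{d\eps}{\eps},
\]
whenever the integrals and limits exist; see \cite{Winter} and \cite[Section~2]{SSW}. We fix a nonempty set $J\subseteq\{0,\ldots,d\}$ and make the assumptions of \cite{SSW} for the indices $k\in J$:
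\begin{itemize}
\item[(A1)] $C_k(F_\eps)$ is defined for almost every $\eps>0$.
\item[(A2)] $C_k(F_\eps)$ is nonzero, and its sign does not depend on $\eps$.
\item[(A3')] $\eps^{s-k}C_k(F_\eps)/p_k(\eps)\to1$ as $\eps\searrow0$, where $x\mapsto p_k(e^{-x})$ is bounded and has a period $h_0>0$ common to all $k\in J$.
\end{itemize}
The first method assumes (A3), the existence of $\sC_k(F)$, which must be nonzero since its logarithm is estimated. This is the case $p_k\equiv\sC_k(F)=\asC_k(F)$ of (A3'), with arbitrary $h_0$ and with a null set of radii disregarded.

Put $\ell_k(x):=\log|p_k(e^{-x})|$. The geometry enters only through the formula
\begin{equation}\label{eq:curv}
|\asC_k(F)|=\frac1{h_0}\int_0^{h_0}e^{\ell_k(x)}\,dx .
\end{equation}
To see it, substitute $\eps=e^{-x}$. Then $\asC_k(F)$ becomes the limit, as $T\to\infty$, of the mean over $[0,T]$ of a function of constant sign and modulus $e^{\ell_k(x)}+o(1)$, and $\ell_k$ has period $h_0$.

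\section{The estimators and their consistency}
\label{sec:estimator}

\subsection{The two least squares methods}

\paragraph{The model}
For an integer $m\ge0$, let $\sT_m$ be the space of real trigonometric polynomials
\[
g(x)=\beta+\sum_{j=1}^m\bigl(\alpha_j\cos(2\pi jx/h_0)-\gamma_j\sin(2\pi jx/h_0)\bigr).
\]
We identify $g$ with its coefficient vector in $\R^{2m+1}$. Given radii $\eps_1,\eps_2,\ldots>0$, put $x_i:=-\log\eps_i$, and let $y_{ki}$ be the measured value of $\log(\eps_i^{-k}|C_k(F_{\eps_i})|)$. The model of \cite{SSW} is
\begin{equation}\label{eq:model}
y_{ki}=sx_i+\ell_k(x_i)+\delta_{ki},\qquad \ell_k\in\sT_m,\qquad k\in J,\ i\in\N,
\end{equation}
where $m$ and $h_0$ are known. The errors $\delta_{ki}$ are centred random variables, which may be dependent. We assume that there is a constant $\nu^*<\infty$ such that
\begin{equation}\label{eq:cov}
\E\Bigl(\sum_{k\in J}\sum_{i=1}^n w_{ki}\delta_{ki}\Bigr)^2\le\nu^*\sum_{k\in J}\sum_{i=1}^n w_{ki}^2
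\end{equation}
for all $n$ and all real weights $w_{ki}$. In other words, the covariance matrices have no eigenvalue above $\nu^*$. The positive lower bound on the eigenvalues, which is also assumed in \cite{SSW}, will not be needed.

\paragraph{The estimators}
The unknown parameter is $\theta:=(s,(\ell_k)_{k\in J})\in\R^q$, where $q=1+(2m+1)|J|$. For $t=(\sigma,(g_k)_{k\in J})\in\R^q$ write
\[
X_nt:=\bigl(\sigma x_i+g_k(x_i)\bigr)_{k\in J,\,i\le n}.
\]
The first $n$ radii yield the data vector $y^{(n)}=X_n\theta+\delta^{(n)}$. The least squares estimator $\hat\theta^{(n)}=(\hat s^{(n)},(\hat\ell_k^{(n)})_{k\in J})$ is the minimizer of the Euclidean norm $|y^{(n)}-X_nt|$ (the shortest one, if there are several). Following \eqref{eq:curv}, one estimates $|\asC_k(F)|$ by
\begin{equation}\label{eq:est}
\hat c_k^{(n)}:=\frac1{h_0}\int_0^{h_0}\exp\bigl(\hat\ell_k^{(n)}(x)\bigr)\,dx .
\end{equation}

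The \emph{first method} is the case $m=0$. Here $\ell_k$ is the constant $\beta_k=\log|\sC_k(F)|$ and $\hat c_k^{(n)}=\exp\hat\beta_k^{(n)}$; the choice $J=\{d\}$ gives the sausage method. The \emph{second method} allows any $m$. Its separate regressions correspond to $J=\{k\}$, and its simultaneous regression to $J=\{0,\ldots,d\}$.

We call the estimators \emph{consistent} if, as $n\to\infty$,
\[
\E|\hat\theta^{(n)}-\theta|^2\to0
\qquad\text{and}\qquad
\hat c_k^{(n)}\to|\asC_k(F)|\ \text{ in probability for all }k\in J.
\]
By Markov's inequality, this includes the weak consistency of $\hat\theta^{(n)}$, and in particular of $\hat s^{(n)}$.

\subsection{A preliminary result on linear regression}

The following lemma is the form of Wu's criterion \cite{Wu} that we need.

\begin{lemma}\label{lem:main}
Assume \eqref{eq:model} and \eqref{eq:cov}. Suppose that $t=0$ is the only vector $t=(\sigma,(g_k)_{k\in J})\in\R^q$ with
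\begin{equation}\label{eq:l2}
\sum_{i=1}^\infty\bigl(\sigma x_i+g_k(x_i)\bigr)^2<\infty\qquad\text{for all }k\in J.
\end{equation}
Then the estimators are consistent.
\end{lemma}

\begin{proof}
Let $M>0$. The open sets $\{t:|X_nt|^2>M\}$ increase with $n$, and by hypothesis they cover the unit sphere of $\R^q$. By compactness one of them contains the sphere. Hence, for all large $n$,
\[
|X_nt|^2\ge M|t|^2\qquad\text{for all }t\in\R^q.
\]
For such $n$, let $e_1,\ldots,e_q$ be an orthonormal basis of the range of $X_n$. The orthogonal projection onto this range sends $y^{(n)}$ to $X_n\hat\theta^{(n)}$, so it sends $\delta^{(n)}$ to $X_n(\hat\theta^{(n)}-\theta)$. By \eqref{eq:cov},
\[
M\,\E|\hat\theta^{(n)}-\theta|^2\le\E|X_n(\hat\theta^{(n)}-\theta)|^2=\sum_{r=1}^q\E\langle e_r,\delta^{(n)}\rangle^2\le q\nu^*.
\]
Since $M$ was arbitrary, $\E|\hat\theta^{(n)}-\theta|^2\to0$. Finally, $g\mapsto\int_0^{h_0}e^{g(x)}\,dx$ is continuous on $\sT_m$, so \eqref{eq:est} converges to \eqref{eq:curv} in probability.
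\end{proof}

\subsection{Consistency of the first method}

Write $\bar x_n:=\frac1n\sum_{i=1}^nx_i$ and $\widetilde S_n^2:=\frac1n\sum_{i=1}^n(x_i-\bar x_n)^2$.

\begin{theorem}\label{thm:first}
Assume \eqref{eq:model} with $m=0$, and \eqref{eq:cov}. The estimators are consistent in each of the following cases:
\begin{enumerate}
\item[(i)] $\eps_i\to0$;
\item[(ii)] $\bar x_n^2/\widetilde S_n^2=O(n^\mu)$ for some $\mu\in[0,1)$, and $\sum_ix_i^2=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:main}, it suffices to show that no $t\ne0$ satisfies \eqref{eq:l2}. Suppose that one does. The $g_k$ are constants, so $\sigma\neq0$, and $K:=\sum_i(x_i-c)^2$ is finite for $c=-g_k/\sigma$. Thus $x_i\to c$, which is impossible in case (i). In case (ii), note that $\bar x_n\to c$ and $n\widetilde S_n^2\le K$, since the mean minimizes the sum of squared deviations. Hence $\bar x_n^2=O(n^{\mu-1})$ and $c=0$, which contradicts $\sum_ix_i^2=\infty$.
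\end{proof}

Case (ii) is \cite[Theorem~3.8]{SSW} with the added hypothesis $\sum_ix_i^2=\infty$, which is automatic unless $\eps_i\to1$. This hypothesis cannot be weakened.

\begin{example}
Let $(\eps_i)$ be any strictly decreasing sequence with $\sum_ix_i^2<\infty$, let $m=0$, and take independent standard normal errors. By \eqref{eq:explicit} below, $\hat s^{(n)}-s$ is centred normal with variance
\[
\frac1{|J|\,n\widetilde S_n^2}\ge\frac1{|J|\sum_{i=1}^\infty x_i^2}>0,
\]
so $\hat s^{(n)}$ is not weakly consistent. Such radii can meet the hypotheses printed in \cite[Theorem~3.8]{SSW}. For $\eps_i=\exp(2^{-i})$ we have $n\bar x_n\to-1$ and $n\widetilde S_n^2\to1/3$, so that $\bar x_n^2/\widetilde S_n^2\to0$.
\end{example}

Rates of convergence follow from the textbook formulas for slope and intercept. They are not used in the consistency proofs.

\begin{proposition}\label{prop:rate}
Assume \eqref{eq:model} with $m=0$, and \eqref{eq:cov}. Put $D:=|J|$. If $\widetilde S_n^2>0$, then
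\begin{equation}\label{eq:rate}
\E|\hat\theta^{(n)}-\theta|^2\le\frac{\nu^*}{Dn}\Bigl(D^2+\frac{1+D\bar x_n^2}{\widetilde S_n^2}\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
The normal equations give
\begin{equation}\label{eq:explicit}
\begin{split}
\hat s^{(n)}-s&=\sum_{k\in J}\sum_{i=1}^n\frac{x_i-\bar x_n}{Dn\widetilde S_n^2}\,\delta_{ki},\\
\hat\beta_k^{(n)}-\beta_k&=\sum_{i=1}^n\frac1n\,\delta_{ki}-\bar x_n(\hat s^{(n)}-s).
\end{split}
\end{equation}
The weight vectors of the two sums are orthogonal, with squared lengths $v:=1/(Dn\widetilde S_n^2)$ and $1/n$. By \eqref{eq:cov}, the total mean square error is at most $\nu^*\bigl(v+D(1/n+\bar x_n^2v)\bigr)$, which is \eqref{eq:rate}.
\end{proof}

\begin{remark}
Let $R_n:=D+(1+D\bar x_n^2)/\widetilde S_n^2$. The bracket in \eqref{eq:rate} equals $D^2+R_n-D\le R_n^2$. Hence, for $\eta>0$,
\[
P(|\hat\theta^{(n)}-\theta|>\eta)\le\frac{\nu^*R_n^2}{\eta^2Dn}.
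\]
This is the bound of \cite[Theorem~3.10]{SSW} without its factor $4(1+\bar x_n^2+\widetilde S_n^2)$. If $\widetilde S_n^2=\Theta(n^\gamma)$ and $\bar x_n^2=O(n^\mu)$ with $\gamma,\mu\ge0$, then \eqref{eq:rate} shows that this probability is $O(n^{-1+\max\{0,\mu-\gamma\}})$, which implies the rate stated there. For increasing arithmetic sequences $(x_i)$ the rate is $O(1/n)$. The rates pass to the curvature estimators, since $|\hat c_k^{(n)}-e^{\beta_k}|>\eta$ forces $|\hat\beta_k^{(n)}-\beta_k|>\log(1+\eta e^{-\beta_k})$.
\end{remark}

\subsection{Consistency of the second method}

Let $L$ be the set of subsequential limits of $(x_i \bmod h_0)$ on the circle $\R/h_0\Z$.

\begin{theorem}\label{thm:second}
Assume \eqref{eq:model} and \eqref{eq:cov}. If $\eps_i\to0$ and $L$ has at least $2m+1$ points, then the estimators are consistent. This holds in particular if $x_i=a_0+ai$, where $a_0\in\R$, $a>0$ and $aj/h_0\notin\Z$ for $j=1,\ldots,2m$.
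\end{theorem}

\begin{proof}
Let $t$ satisfy \eqref{eq:l2}, so that $\sigma x_i+g_k(x_i)\to0$ for each $k\in J$. Since $g_k$ is bounded and $x_i\to\infty$, we have $\sigma=0$. By continuity, $g_k$ then vanishes on $L$. But $z^mg_k(x)$ is a polynomial of degree at most $2m$ in $z=\exp(2\pi\sqrt{-1}\,x/h_0)$. It has $2m+1$ distinct zeros, so $g_k=0$. Thus $t=0$, and Lemma~\ref{lem:main} applies.

If $x_i=a_0+ai$, take any $\xi\in L$; one exists because the circle is compact. Since $x_{i+1}=x_i+a$, the set $L$ contains $\xi,\xi+a,\ldots,\xi+2ma$. These $2m+1$ points are distinct modulo $h_0$ by the assumption on $a$.
\end{proof}

For $J=\{k\}$ this gives Lemma~3.16 and Theorem~3.17 of \cite{SSW}. For $J=\{0,\ldots,d\}$, with \eqref{eq:cov} imposed on the errors of all indices jointly, it gives the statement conjectured in Remark~3.18 there.

\begin{remark}
The condition on $a$ is necessary for the estimation of $\theta$. If $aj/h_0\in\Z$ for some $1\le j\le 2m$, then the $x_i$ take at most $2m$ values modulo $h_0$. As $\dim\sT_m=2m+1$, some nonzero $g\in\sT_m$ vanishes at all of them, and $\ell_k$ and $\ell_k+g$ produce the same data.
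\end{remark}

\section{Summary and outlook}

In the model \eqref{eq:model}--\eqref{eq:cov}, both methods of \cite{SSW} are consistent for the same reason: along the admissible radii, no nonzero regression function is square summable. This is checked for one index $k$ at a time, which is why simultaneous regression takes no additional work.

Like the theorems of \cite{SSW}, our results concern the model, in which every deviation from the fitted curve is counted as random error. They say nothing about images of a fixed resolution. We have not treated asymptotic normality or the estimation of $h_0$ and $m$, and the compactness argument by itself gives no rate for the second method. It also needs a parameter space of fixed dimension. Letting $m$ grow with $n$, so as to cover functions $\ell_k$ that are not trigonometric polynomials, would call for a quantitative version of Lemma~\ref{lem:main}.

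\end{document}
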